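# Beyond Linear Variational Autoencoders: Unlearnable Encoder Variance Makes Posterior Collapse Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained variational autoencoder (VAE) often uses a few latent directions and lets the others collapse. Whether the learnable encoder variance causes this has been disputed. Linear models cannot settle the matter, because their optimal encoders lose rank whether the variance is learned or not. We show that nonlinear models behave differently. For standard and conditional VAEs with a fixed isotropic encoder variance, the latent covariance at every second-order stationary point has a condition number that is subpolynomial in the signal-to-noise ratio of the data. The bound holds for every data law with finite moments and does not depend on any dimension. Hence, for continuous data and a small enough fixed variance, every latent direction is active at every local minimum, even when the latent is wider than the data. With a learnable variance, all surplus coordinates collapse on Gaussian data. For hierarchical VAEs of any depth, we prove that near-optimal layers with fixed variance divide any large residual variance almost equally among their directions.

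## 1 Introduction

A VAE (Kingma & Welling, 2014) suffers *posterior collapse* when part of its latent variable stops depending on the data. The usual form is partial: some directions are strongly active and the rest are unused. This is known as the *polarized regime* (Rolínek et al., 2019).

Exact results on its cause come mostly from linear models, and they have been read in opposite ways. Wang & Ziyin (2022) found that the optimal linear encoder loses rank even with a fixed encoder variance, and concluded that learning the variance is not the cause. Dang et al. (2024) concluded that it is one of the causes, and recommended fixing the variance in conditional VAEs (CVAE) and Markovian hierarchical VAEs (MHVAE). Their reason is that a fixed isotropic variance does not force the unused subspace to align with the coordinate axes. The subspace is still unused, however, and a rotation exposes it. The linear theory therefore leaves open whether fixing the variance removes collapse or only hides it.

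**Contribution:** We answer this question for unrestricted encoders and decoders, measuring collapse in all directions.

1. With a fixed isotropic variance, every strongly polarized stationary point is a strict saddle, for any data law with finite moments (Theorem 1).
2. If even one direction is exactly collapsed at a local minimum, all other directions obey an explicit bound on their signal-to-noise ratios (Theorem 2).
3. For continuous data and a small fixed variance, no local minimum has a collapsed or nearly collapsed direction (Corollary 1). This fails for linear networks and for learnable variances (Section 3).
4. For MHVAEs of any depth, we prove an equipartition law and show that at small output noise all directions of all layers are active (Theorems 3 and 4).

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $h$ is differential entropy. The standard basis vectors are $e_i$, and logarithms are natural.

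## 2 Background on Variational Autoencoders

**Standard and conditional VAE:** A CVAE (Sohn et al., 2015) has a condition $x$ and an output $y\in\mathbb R^D$. Constant $x$ gives the standard VAE. The encoder is $\mathcal N(\mu(x,y),\Sigma)$, the decoder is $\mathcal N(g(x,z),\eta_{\rm dec}^2I)$, and the prior is $\mathcal N(0,\eta_{\rm enc}^2I_d)$. The KL term of the evidence lower bound (ELBO) has weight $\beta>0$. We assume that $y$ has finite moments of all orders. We also take $\mathbb E[y|x]=0$, since the decoder can absorb this mean.

**Unlearnable variance:** Let $\Sigma=\sigma^2I$ be fixed. In units of $\sigma$, the latent is $z=f(x,y)+\xi$ with $f=\mu/\sigma$ and $\xi\sim\mathcal N(0,I)$. The loss is a convex quadratic in $g$, so the only stationary decoder is $g=\mathbb E[y|x,z]$. Up to constants, the negative ELBO becomes

$$J(f)=\mathbb E\|y-\mathbb E[y|x,z]\|^2+\lambda\,\mathbb E\|f\|^2,\qquad \lambda:=\beta\sigma^2\eta_{\rm dec}^2/\eta_{\rm enc}^2 .$$

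The encoder ranges over the space $\mathcal F$ of all measurable maps with finite moments of all orders. The signal-to-noise ratio of the data is

$$\Lambda:=\max\{2,\;4\|y\|_8^2/\lambda\}.$$

We call $f$ *stationary* if $t\mapsto J(f+t\varphi)$ has zero derivative at $0$ for every $\varphi\in\mathcal F$. It is *second-order stationary* if, in addition, all these second derivatives are nonnegative. Any other stationary point is a *strict saddle*. Local minima are second-order stationary.

**Measuring collapse:** Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\mathbb E\operatorname{Cov}(f|x)$. They are the signal-to-noise ratios of the principal latent directions, and give a rotation-invariant form of the activity statistic of Burda et al. (2016). A direction is *collapsed* if its $s_i$ is zero.

## 3 Revisiting VAE with Gaussian data

Let $y\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has eigenvalues $\theta_1\ge\dots\ge\theta_D>0$. With a learnable variance, nonlinearity changes nothing. This is essentially classical reverse water-filling (Cover & Thomas, 2006) combined with the linear analysis of Lucas et al. (2019). We record it for comparison.

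**Proposition 1 (Learnable $\Sigma$).** *Let $n=\#\{i:\theta_i>\beta\eta_{\rm dec}^2\}\le d$. Minimize the negative ELBO over all measurable $\mu$, $g$ and diagonal $\Sigma(y)$. At every global minimum, the decoder is affine and exactly $d-n$ latent coordinates have posterior equal to the prior.*

With an unlearnable variance, the best linear encoder has $s_i=(\sqrt{\theta_i/\lambda}-1)_+$ for $i\le D$ and $s_i=0$ for $i>D$ (Wang & Ziyin, 2022; Dang et al., 2024, Theorem 1). Here nonlinearity does matter.

**Proposition 2 (Unlearnable $\Sigma$).** *Let $\Gamma=\theta I$, $d>D$ and $s=\sqrt{\theta/\lambda}-1>0$. The linear optimum $f=\sqrt{s/\theta}\,(y,0)$ is stationary for $J$. It is a strict saddle if and only if $s>1$.*

Both proofs are in Appendix A. The unstable perturbation writes a quadratic function of an active coordinate into a collapsed one. Intuitively, the prior compresses the cloud of latent means and the reconstruction term resists. A long, thin cloud then buckles, like an Euler column. We next prove that this happens without any assumption on the shape of the data or the encoder.

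## 4 Beyond linear VAE: Posterior Collapse in Nonlinear Conditional and Hierarchical VAE

### 4.1 Conditional VAE

**Theorem 1 (No polarization).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every second-order stationary point of $J$ satisfies*

$$1+s_1\le C_\varepsilon\,\Lambda^{\varepsilon}\,(1+s_d).$$

The proof is in Appendix B.2. For comparison, the linear optimum with $d>D$ has $(1+s_1)/(1+s_d)$ of order $\Lambda^{1/2}$ as $\lambda\to0$. The main difficulty is that a weak direction need not be exactly collapsed. The Hessian then has no block structure, and bending the cloud also stretches it. We show that the stretching can be confined to a region that carries almost none of the decoder's gradient.

Exact collapse admits an explicit bound.

**Theorem 2 (Exact collapse).** *If a second-order stationary point of $J$ has $s_d=0$, then for every $1\le k\le d$,*

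$$s_1+\dots+s_k\le 6\big(\sqrt k+2\sqrt{\log\Lambda}\big)^2 .$$

The proof is in Appendix B.3. When $d\gg\log\Lambda$, a single collapsed direction forces the average signal-to-noise ratio of the whole latent below about $6$.

These theorems yield conditions that involve only the data and the hyperparameters.

**Corollary 1 (No collapse).** *Suppose that some $r\ge1$ coordinates $y'$ of $y$, in some orthonormal basis, satisfy $h(y'|x)>-\infty$.*

*(a) For each width $d$ and all sufficiently small $\lambda$, every second-order stationary point satisfies*

$$s_d\ge\lambda^{-1/(4d+4)}.$$

*(b) Put $N=e^{2h(y'|x)/r}/(2\pi e)$ and $v=\mathbb E\|y'\|^2/r$. Every stationary point with a collapsed direction is a strict saddle whenever*

$$r\log\frac{N^2}{\lambda v}>2d\log\Big(13+\frac{48\log\Lambda}{d}\Big). \tag{1}$$

*For small $\lambda$, this covers all widths $d\le\frac r{14}\log\frac1\lambda$.*

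The proof is in Appendix B.4. Note first that $d$ may exceed $D$: even scalar data activate every direction of a latent of any fixed width. Second, the condition $x$ enters through the conditional entropy power $N$. A condition that nearly determines the output makes (1) harder to satisfy. This parallels the role of input–output correlation found by Dang et al. (2024).

### 4.2 Markovian Hierarchical VAE

An MHVAE (Luo, 2022) has $z_0=y$ and latents $z_t\in\mathbb R^{d_t}$ for $1\le t\le T$. Its encoders are $\mathcal N(\mu_t(z_{t-1}),\Sigma_t)$, its decoders are $\mathcal N(g_t(z_t),\eta_{t-1}^2I)$, and its prior is $\mathcal N(0,\eta_T^2I)$. All maps are measurable and may also depend on $x$. With $\beta_0=1$ and $g_{T+1}=0$, the layerwise weighted loss of Dang et al. extends to

$$\mathcal L=\sum_{t=0}^T\frac{\beta_t}{\eta_t^2}\,\mathbb E\|z_t-g_{t+1}(z_{t+1})\|^2-\sum_{t=1}^T\beta_t\,\mathbb E\log\det\Sigma_t .$$

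We consider models for which every term is finite.

**Theorem 3 (Equipartition).** *Let $\Sigma_t=\sigma^2I$ be unlearnable. The other variances may be learnable or not. Let $\kappa_{\max}$ and $\kappa_{\min}$ be the extreme eigenvalues of*

$$\sigma^{-2}\,\mathbb E\big[(z_t-g_{t+1}(z_{t+1}))(z_t-g_{t+1}(z_{t+1}))^\top\big].$$

*Set*

$$\lambda_t=\frac{\beta_t\sigma^2\eta_{t-1}^2}{\beta_{t-1}\eta_t^2},\qquad \Lambda_t=\max\Big\{2,\ \frac{4\|z_{t-1}-\mathbb E[z_{t-1}|x]\|_4^2}{\lambda_t}\Big\}.$$

*Suppose that changing the two encoders and two decoders adjacent to $z_t$ cannot lower $\mathcal L$ by more than $\Delta\beta_t\sigma^2/\eta_t^2$. Then*

$$1-\frac{\kappa_{\min}}{\kappa_{\max}}\le 26\Big(\frac{\log\Lambda_t}{\kappa_{\max}}\Big)^{1/4}+5\Big(\frac{\Delta}{\kappa_{\max}}\Big)^{1/2}.$$

When $g_{t+1}$ is the conditional mean of $z_t$, every direction of layer $t$ has signal-to-noise ratio at least $\kappa_{\min}-1$. One direction with a large residual variance therefore makes the whole layer active. The next result shows that small output noise produces large residuals in all layers.

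**Theorem 4 (All layers active).** *Let $x$ be constant, and let $y\in\mathbb R^D$ be bounded with $h(y)>-\infty$. Let all $\Sigma_t=\sigma_t^2I$ be unlearnable, drop the constant log-determinants from $\mathcal L$, and put $W=d_1+\dots+d_T$. Let $\eta_0\to0$ with the other hyperparameters fixed. For models whose loss is within a constant factor of the infimum, every eigenvalue of every $\operatorname{Cov}(\mu_t)$ is at least*

$$\eta_0^{-2D/(D+W)+o(1)}.$$

Both proofs are in Appendix C.

### 4.3 Mitigating posterior collapse

Table 1 shows that fixing the variance works only together with nonlinearity. Since $\lambda\propto\sigma^2$, Corollary 1 also shows that collapse can be removed by lowering $\sigma$ alone, with $\beta=1$ and the decoder noise unchanged.

| | Learnable variance | Unlearnable variance |
|---|---|---|
| Linear networks | $D$ | $D$ |
| Unrestricted networks | $D$ | $d$, also at every local minimum |

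*Table 1: Number of active directions at the optimum, for Gaussian data in $\mathbb R^D$, width $d>D$ and small $\beta\eta_{\rm dec}^2$.*

## 5 Examples

**The logarithm is necessary.** Let $y=\pm1$ with equal probabilities, and let $d\ge2$. A centered encoder has rank at most one. Its loss is

$$e^{-s_1/2}\,\mathbb E\operatorname{sech}(\sqrt{s_1}\,\xi_1)+\lambda s_1,$$

which is minimized at $s_1\sim2\log(1/\lambda)$. Thus Theorem 2 has the right order in $\Lambda$, and $\Lambda^\varepsilon$ in Theorem 1 cannot be replaced by a constant.

**The term linear in $k$ is necessary.** Proposition 2 with $s=1$ gives a second-order stationary point with a collapsed direction, $s_1+\dots+s_D=D$ and $\log\Lambda=O(\log D)$. So the constant $6$ in Theorem 2 cannot be lowered below $1$.

## 6 Related works

Linear VAEs were analyzed by Lucas et al. (2019), Wang & Ziyin (2022) and Dang et al. (2024). For nonlinear models with learnable variance, Dai & Wipf (2019) and Zheng et al. (2022) relate the number of active coordinates at small noise to the dimension of the data manifold. Dai et al. (2020) exhibit collapsed local minima. Closest to our local analysis, Li (2026) characterizes the stability of an exactly collapsed coordinate through a conditional residual operator. Inequality (11) below is the fixed-variance form of that criterion. Fixed variances are used in practice (Ghosh et al., 2020; Sun et al., 2024), and Demisse (2026) counteracts polarization by rescaling the sampling noise.

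Minimizing $J$ is also the zero-delay source–channel coding problem (Akyol et al., 2014). The idea that folded curves exploit spare dimensions goes back to Shannon (1949). Theorem 4 adapts standard entropy bounds and digit-splitting codes (see Kleiner & Rimoldi, 2010) to a hierarchy. Such comparisons concern optimal values and do not constrain local minima. Our variation formulas extend known derivatives of the minimum mean-square error (Payaró & Palomar, 2009; Guo et al., 2011). The proof of Theorem 3 uses dithered quantization (Schuchman, 1964).

## 7 Concluding Remarks

In nonlinear VAEs, the learnability of the encoder variance can decide whether surplus latent directions collapse. This supports the conclusion of Dang et al. (2024), through a mechanism that their linear model does not contain.

Our results concern the population loss, Gaussian decoders and unrestricted networks, and they measure activity by variance. A finite network may be unable to follow the descent directions we construct. For intermediate layers of a hierarchy we treat near-optimal models, not all local minima. We also do not know whether $\Lambda^\varepsilon$ in Theorem 1 can be improved to $\log\Lambda$.

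# Appendix

We repeatedly use a standard consequence of the maximum-entropy property of Gaussians. For $y'$ and $N$ as in Corollary 1, and $M=\mathbb E\|y'-\mathbb E[y'|x,z]\|^2$,

$$\frac r2\log\frac{rN}{M}\le I(y;z|x)\le\frac12\sum_{i=1}^d\log(1+s_i). \tag{2}$$

## A Proofs for Gaussian data

**Proof of Proposition 1.** Rescale so that $\eta_{\rm enc}=1$, take $\Gamma$ diagonal, and put $\nu=\beta\eta_{\rm dec}^2$. Let $\hat p$ be the model with the standard prior and decoder $\mathcal N(g(z),\nu I)$. Up to constants, the loss is

$$-\mathbb E\log\hat p(y)+\mathbb E\,D_{\rm KL}\big(q(z|y)\,\|\,\hat p(z|y)\big).$$

Let $p^*=\mathcal N(0,\operatorname{diag}(\max(\theta_i,\nu)))$. For every $w\in\mathbb R^D$,

$$\mathbb E\,\frac{\mathcal N(y;w,\nu I)}{p^*(y)}=\prod_{\theta_i<\nu}e^{-w_i^2(\nu-\theta_i)/(2\nu^2)}\le1 .$$

Averaging over $w=g(z)$ and applying Jensen's inequality gives $\mathbb E\log\hat p\le\mathbb E\log p^*$, with equality only if $\hat p=p^*$. A linear decoder with orthogonal columns attains $p^*$ and has a diagonal Gaussian posterior. So every minimizer has $\hat p=p^*$ and $q(z|y)=\hat p(z|y)$.

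Since $q$ is Gaussian, $y\cdot g(z)-\|g(z)\|^2/2$ is a polynomial of degree at most two in $z$, for almost every $y$. Using $D+1$ affinely independent values of $y$, the same holds for both $g$ and $\|g\|^2$. Hence $g$ is affine. Its matrix $U$ has rank $n$, because $\hat p=p^*$. The posterior precision $I+U^\top U/\nu$ is diagonal, so the columns of $U$ are orthogonal. Exactly $d-n$ of them vanish, and these are the coordinates whose posterior is the prior. ∎

**Proof of Proposition 2.** By (2), an encoder with values in the first $D$ coordinates and $\mathbb E\|f\|^2=Du$ has loss at least $D\theta/(1+u)+\lambda Du$. The linear optimum attains the minimum of this bound. Reflecting an unused coordinate preserves $J$. So the first variation in that coordinate vanishes, as do its cross terms in the second variation.

In an unused coordinate, Lemma 1 below gives the quadratic form

$$\lambda\mathbb E\psi^2-\mathbb E\|\operatorname{Cov}(y,\psi|z)\|^2.$$

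The posterior is Gaussian with covariance $\frac{\theta}{1+s}I$. Thus the form is continuous on $L^2$, and $\operatorname{Cov}(y,\psi|z)=\frac\theta{1+s}\mathbb E[\nabla\psi|z]$ for polynomials $\psi$. Hermite polynomials diagonalize it. The eigenvalue in degree $j\ge1$ is

$$\lambda\Big(1-j\big(\tfrac{s}{1+s}\big)^{j-1}\Big).$$

These are all nonnegative exactly when $s\le1$. ∎

## B Proofs for Conditional VAE

### B.1 First and second variations

Write $\langle\cdot\rangle$ for the posterior average given $(x,z)$. Superscripts $(1),(2),\dots$ denote independent posterior samples. Put

$$\tilde\psi=\psi-\langle\psi\rangle,\qquad g=\langle y\rangle,\qquad a=y-g,\qquad m=\langle f\rangle,\qquad \zeta=\langle\xi\rangle=z-m.$$

Note that $\tilde f=-\tilde\xi$. With $\partial_i=\partial/\partial z_i$, Bayes' rule and Gaussian integration by parts give

$$\partial_i\langle\psi\rangle=\langle\psi\tilde f_i\rangle,\qquad \mathbb E\,\partial_iF=\mathbb E\,\zeta_iF, \tag{3}$$

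for $\psi=\psi(x,y)$ and $F=F(x,z)$.

Each posterior sample has, jointly with $(x,z)$, the law of the true sample. Hence posterior averages of polynomials in $y,f,\varphi,\xi$ have finite moments of all orders. Differentiating them in $z$, or along $f+t\varphi$, produces expressions of the same kind, with moments locally bounded in $t$. This justifies the differentiations and integrations by parts below.

**Lemma 1.** *Let $B^{ij}=\tilde\varphi^{(i)}\cdot\tilde f^{(j)}+\tilde f^{(i)}\cdot\tilde\varphi^{(j)}$. Then $f$ is stationary if and only if, for all $\varphi\in\mathcal F$,*

$$\lambda\,\mathbb E f\cdot\varphi=\sum_k\mathbb E\,\langle a\varphi_k\rangle\cdot\partial_kg . \tag{4}$$

*Half the second derivative of $J(f+t\varphi)$ at $0$ is*

$$Q(\varphi)=\lambda\mathbb E\|\varphi\|^2-\sum_k\mathbb E\|\langle a\varphi_k\rangle\|^2+\mathbb E\Big\langle a^{(1)}\!\cdot a^{(2)}\big(B^{13}B^{23}-\tfrac12(B^{12})^2\big)\Big\rangle. \tag{5}$$

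*Proof.* Fix $x$. Let $q$ be the density of $z$ and $\gamma$ the standard Gaussian density. With respect to Lebesgue measure and $n$ copies of the data law, $(z,y^{(1)},\dots,y^{(n)})$ has density $\pi=q^{1-n}\prod_i\gamma(z-f^{(i)})$. Put $V=\langle\varphi\rangle+\sum_i\tilde\varphi^{(i)}$. Then

$$\partial_t\log\pi=V\cdot\zeta-\sum_i\varphi^{(i)}\cdot\tilde f^{(i)}+(n-1)\langle\tilde\varphi\cdot\tilde f\rangle,$$

$$\nabla\log\pi=-\zeta+\sum_i\tilde f^{(i)},\qquad \operatorname{div}V=-(n-1)\langle\tilde\varphi\cdot\tilde f\rangle .$$

Thus $\partial_t\pi+\operatorname{div}(\pi V)=\pi\sum_{i<j}B^{ij}$. For a fixed function $\Psi$ of $x$ and the samples, it follows that

$$\frac{d}{dt}\mathbb E\langle\Psi\rangle=\sum_{i<j}\mathbb E\langle\Psi B^{ij}\rangle. \tag{6}$$

We have $J=\mathbb E\|y\|^2-\mathbb E\langle y^{(1)}\!\cdot y^{(2)}\rangle+\lambda\mathbb E\|f\|^2$. Put $A=a^{(1)}\!\cdot a^{(2)}$ and $K=\varphi^{(1)}\!\cdot f^{(2)}+f^{(1)}\!\cdot\varphi^{(2)}$. By (6), the derivative of $\mathbb E\langle y^{(1)}\!\cdot y^{(2)}\rangle$ is

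$$\mathbb E\langle AB^{12}\rangle=\mathbb E\big\langle(y^{(1)}-y^{(3)})\cdot(y^{(2)}-y^{(4)})\,K\big\rangle .$$

This proves (4).

Differentiate the right side once more. The dependence of $K$ on $t$ contributes $2\sum_k\mathbb E\|\langle a\varphi_k\rangle\|^2$. For the rest, apply (6) and write $K=B^{12}+b^{(1)}+b^{(2)}+b_0$, where $\langle b\rangle=0$ and $b_0=\langle K\rangle$. The six pairs contribute as follows.

- Pair $12$ gives $\mathbb E\langle AB^{12}K\rangle$.
- Pair $34$ gives $\mathbb E\langle AB^{12}b_0\rangle$.
- Pairs $14$ and $23$ together give $-\mathbb E\langle AB^{12}(b^{(1)}+b^{(2)}+2b_0)\rangle$.
- Pairs $13$ and $24$ together give $-2\mathbb E\langle AB^{13}B^{23}\rangle$.

Their sum is $\mathbb E\langle A((B^{12})^2-2B^{13}B^{23})\rangle$, which proves (5). ∎

Taking $\varphi=\mathbb E[f|x]$ and $\varphi=f_ie_i$ in (4) shows that stationary points satisfy

$$\mathbb E[f|x]=0,\qquad \mathbb E\|\partial_ig\|^2=\lambda\,\mathbb Ef_i^2. \tag{7}$$

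We also note that $\|a\|_8^2\le4\|y\|_8^2\le\lambda\Lambda$.

### B.2 Proof of Theorem 1

The theorem is trivial for $d=1$. Otherwise rotate so that $\mathbb Ef_1^2=s_1$ and $\mathbb Ef_2^2=s_d$. Multi-indices and derivatives in this subsection involve only these two coordinates. Put

$$\mathcal E=\lambda(1+s_1),\qquad c_\alpha=\langle a\tilde f^\alpha\rangle .$$

Thus $c_0=0$ and $c_{e_i}=\partial_ig$.

Write $X\preccurlyeq Y$ if $X\le C_\epsilon\Lambda^\epsilon Y$ for every $\epsilon>0$. The constants may depend on fixed orders of differentiation, but not on the data, $f$, $\lambda$ or the dimensions. Write $\tilde O(Y)$ for a quantity whose absolute value is $\preccurlyeq Y$.

Call a random variable *tame* if each of its moments is bounded independently of the data, $f$, $\lambda$ and the dimensions. The variables $\zeta_i$ and $\tilde f_i=-\tilde\xi_i$ are tame. So are products and posterior averages of tame variables. In particular, $\|c_\alpha\|_4^2\le C_\alpha\lambda\Lambda$.

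If $W$ is tame and $\|X\|_4^2\le C\lambda\Lambda$, then

$$\|WX\|_2^2\preccurlyeq\|X\|_2^2+\lambda . \tag{8}$$

Indeed, Hölder's inequality gives $\|WX\|_2\le\|W\|_{4/\epsilon}\|X\|_2^{1-\epsilon}\|X\|_4^{\epsilon}$ for $0<\epsilon<1$.

**Lemma 2.** *At a stationary point, $\|c_\alpha\|_2^2\preccurlyeq\mathcal E$ for every $\alpha$.*

*Proof.* By (3),

$$\partial_ic_\alpha=c_{\alpha+e_i}-\langle\tilde f^\alpha\rangle c_{e_i}-\sum_k\alpha_k\langle\tilde f_i\tilde f_k\rangle c_{\alpha-e_k}.$$

Let $N_j=\sqrt{\mathcal E}+\max_{|\alpha|\le j}\|c_\alpha\|_2$. By (7), $N_1\le2\sqrt{\mathcal E}$. For $|\alpha|=j\ge2$, write $\alpha=\alpha'+e_i$. The displayed identity, (3) and (8) give

$$\|c_\alpha\|_2^2=\mathbb E\,c_{\alpha'}\cdot(\zeta_ic_\alpha-\partial_ic_\alpha)+\tilde O(N_{j-1}N_j)\preccurlyeq N_{j-1}N_{j+1}.$$

So the ratios $q_j=N_{j+1}/N_j$ satisfy $q_{j-1}\preccurlyeq q_j$. For any fixed $n$,

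$$q_j^{\,n}\preccurlyeq q_jq_{j+1}\cdots q_{j+n-1}=N_{j+n}/N_j\le C_{j,n}\sqrt\Lambda .$$

Since $n$ is arbitrary, $q_j\preccurlyeq1$ for every $j$. ∎

Now let $f$ be second-order stationary, and define $\ell$ by

$$\ell^4=\frac{1+s_1}{1+s_d},\qquad\text{so that}\qquad \lambda(1+s_d)=\mathcal E/\ell^4.$$

Fix $\varepsilon>0$. We may assume $\ell\ge\Lambda^{\varepsilon/4}$, since otherwise the theorem holds. Choose an integer $n\ge1+4/\varepsilon$, so that $\ell^{-n}\Lambda\le\ell^{-1}$. Constants may now depend on $n$. It suffices to prove $\ell\preccurlyeq1$.

**Step 1: slowly varying functions.** Call $\psi:\mathbb R^2\to\mathbb R$ *slow* if $|\nabla^j\psi|\le C_j\ell^{1-j}$ for all $j\ge1$. We write $\psi(f)$ for $\psi(f_1,f_2)$. Taylor expansion at $m$ gives

$$\psi(f)-\langle\psi(f)\rangle=\nabla\psi(m)\cdot\tilde f+\ell^{-1}P(\tilde f)+\ell^{-n}W. \tag{9}$$

Here $W$ is tame, and $P$ is a polynomial of degree at most $n$ whose coefficients are tame functions of $(x,z)$. Multiply by $a$ and average. Lemma 2, (8) and $\|\partial_2g\|_2\le\sqrt{\mathcal E}/\ell^2$ yield

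$$\big\|\langle a\psi(f)\rangle-\partial_1\psi(m)\,\partial_1g\big\|_2\preccurlyeq\sqrt{\mathcal E}/\ell. \tag{10}$$

**Step 2: the decoder's gradient is concentrated near the first axis.** For $w\in\mathbb R^2$ define

$$H=\sqrt{\ell^2+w_2^2},\qquad R=\sqrt{w_1^2+H^2},\qquad \tau=H/R\le1 .$$

Let $\psi=Hw_1/R$. It is smooth and homogeneous of degree one in $(w_1,H)$, and $H\ge\ell$ is slow. Hence $\psi$ is slow. Also $|\psi|\le H$ and $\partial_1\psi=\tau^3$.

Inside expectations, $\tau$ means $\tau(m)$. Apply (4) with $\varphi=\psi(f)e_1$ and use (10):

$$\mathbb E\,\tau^3\|\partial_1g\|^2\le\lambda\sqrt{s_1(\ell^2+s_d)}+\tilde O(\mathcal E/\ell)\preccurlyeq\mathcal E/\ell .$$

Hölder's inequality and the bound on $\partial_2g$ now give

$$\|\tau\,\partial_jg\|_2^2\preccurlyeq\mathcal E\ell^{-2/3},\qquad j=1,2.$$

For $\alpha=e_i+e_j$ we have $c_\alpha=\partial_i\partial_jg$. The derivative $\partial_i[\tau(m)]$ is tame, because $\nabla\tau$ is bounded and $\partial_im_k=\langle\tilde f_i\tilde f_k\rangle$. Integration by parts and Lemma 2 give

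$$\|\tau c_\alpha\|_2^2=\mathbb E\,\tau\,\partial_jg\cdot\big(\tau\zeta_ic_\alpha-\tau\,\partial_ic_\alpha-2\,\partial_i[\tau(m)]\,c_\alpha\big)\preccurlyeq\mathcal E\ell^{-1/3}.$$

Thus $\|\tau c_\alpha\|_2^2\preccurlyeq\mathcal E\ell^{-1/3}$ whenever $|\alpha|\le2$.

**Step 3: two bending perturbations.** For each of

$$\chi=R\cos(\log R),\qquad \chi=R\sin(\log R),$$

define the planar field $u=(-w_2\,\partial_1\chi,\ \chi)$ and the perturbation $\varphi=u(f)$. The components of $u$ are real or imaginary parts of smooth functions of $(w_1,w_2,\ell)$ that are homogeneous of complex degree $1+\mathrm i$. So they are slow.

The symmetrized Jacobian $S=\nabla u+\nabla u^\top$ has entries

$$S_{11}=-2w_2\,\partial_1^2\chi,\qquad S_{12}=-w_2\,\partial_1\partial_2\chi,\qquad S_{22}=2\,\partial_2\chi .$$

Each is at most $C|w_2|/R\le C\tau$ in absolute value. Summing over the two choices of $\chi$,

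$$\sum_\chi\chi^2=R^2,\qquad \sum_\chi(\partial_1\chi)^2=2(1-\tau^2).$$

We estimate the three terms of (5), summed over $\chi$. The first satisfies

$$\sum_\chi\lambda\mathbb E\|\varphi\|^2\le\lambda(s_1+\ell^2+3s_d)\le\mathcal E+3\mathcal E/\ell^2 .$$

For the second, keep only $k=2$ and use (10), (7) and Step 2:

$$\sum_\chi\mathbb E\|\langle a\chi(f)\rangle\|^2=2\,\mathbb E(1-\tau^2)\|\partial_1g\|^2+\tilde O(\mathcal E/\ell)=2\mathcal E+\tilde O(\mathcal E\ell^{-2/3}).$$

For the third, (9) gives

$$B^{ij}=\tilde f^{(i)}\cdot S(m)\tilde f^{(j)}+\ell^{-1}P(\tilde f^{(i)},\tilde f^{(j)})+\ell^{-n}W^{ij},$$

with $P$ a polynomial with tame coefficients and $W^{ij}$ tame. Expanding the products and averaging over the samples produces three kinds of terms.

- Terms containing some $W^{ij}$ are at most $C\ell^{-n}\|a\|_8^2\le C\lambda/\ell$ in absolute value.
- Other terms containing $P$ have the form $\ell^{-1}\mathbb E[W\,c_\alpha\cdot c_{\alpha'}]$ with $W$ tame. They are $\tilde O(\mathcal E/\ell)$ by Lemma 2 and (8).
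- Terms containing only $S$ have the form $\mathbb E[W\,\tau c_\alpha\cdot\tau c_{\alpha'}]$ with $W$ tame and $|\alpha|,|\alpha'|\le2$. They are $\tilde O(\mathcal E\ell^{-1/3})$ by Step 2 and (8).

Altogether,

$$0\le\sum_\chi Q(\varphi)\le-\mathcal E+\tilde O(\mathcal E\ell^{-1/3}).$$

Hence $\ell\preccurlyeq1$, and so $\ell^4\le C_\varepsilon\Lambda^\varepsilon$. ∎

### B.3 Proof of Theorem 2

Rotate so that $\mathbb Ef_i^2=s_i$ for all $i$. Then $f_d=0$. For $\varphi=\psi e_d$ we have $B^{ij}=0$, so (5) gives

$$\mathbb E\|\langle a\psi\rangle\|^2\le\lambda\,\mathbb E\psi^2 . \tag{11}$$

Fix a unit vector $u$. Put $p=u\cdot f$, $\bar p=\langle p\rangle$ and $c_j=\langle a\tilde p^j\rangle$. Use (11) with $\psi=p^2-\mathbb Ep^2$, and (4) with $\varphi=p^3u$:

$$\mathbb E\big[4\bar p^2\|c_1\|^2+4\bar p\,c_1\cdot c_2+\|c_2\|^2\big]\le\lambda\big(\mathbb Ep^4-(\mathbb Ep^2)^2\big),$$

$$\mathbb E\big[3\bar p^2\|c_1\|^2+3\bar p\,c_1\cdot c_2+c_1\cdot c_3\big]=\lambda\,\mathbb Ep^4 .$$

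Three times the first minus four times the second eliminates $\bar p$:

$$\lambda\big(\mathbb Ep^4+3(\mathbb Ep^2)^2\big)\le4\,\mathbb E\,c_1\cdot c_3-3\,\mathbb E\|c_2\|^2 .$$

By (3), $c_1=\partial_ug$, $c_2=\partial_uc_1$ and $c_3=\partial_uc_2+3\langle\tilde p^2\rangle c_1$. After integration by parts, the right side equals

$$\mathbb E\big[12\langle\tilde p^2\rangle\|c_1\|^2+4(u\cdot\zeta)\,c_1\cdot c_2-7\|c_2\|^2\big].$$

The last two terms sum to at most $\frac47(u\cdot\zeta)^2\|c_1\|^2$. Since $\langle\tilde p^2\rangle+(u\cdot\zeta)^2=\langle(u\cdot\xi)^2\rangle$, we obtain

$$\lambda\big(\mathbb E(u\cdot f)^4+3(\mathbb E(u\cdot f)^2)^2\big)\le12\,\mathbb E\,(u\cdot\xi)^2\|\partial_ug\|^2 .$$

Both sides are homogeneous of degree four, so this holds for all $u$. Average over a standard Gaussian $u$ in the first $k$ coordinates. Put

$$s=\sum_{i\le k}s_i,\qquad X=\sum_{i\le k}\xi_i^2,\qquad G=\sum_{i\le k}\|\partial_ig\|^2 .$$

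The left side averages to at least $6\lambda s^2$. By Wick's formula, the right side averages to at most $36\,\mathbb E[XG]$. By (7), $W=G/(\lambda s)$ has mean one, and we have shown

$$s\le6\,\mathbb E[WX].$$

We may assume $s\ge k+3$, since otherwise the theorem holds. From $\partial_ig=-\langle a\xi_i\rangle$ we get $G\le\langle\|a\|^2X\rangle$. Hence

$$\|G\|_2\le\|a\|_8^2\|X\|_4\le\lambda\Lambda(k+3).$$

Therefore $\mathbb E[W\log W]\le\log\mathbb EW^2\le2\log\Lambda$. For $0<t<\frac12$, the Gibbs variational inequality gives

$$\mathbb E[WX]\le\frac{\mathbb E[W\log W]+\log\mathbb Ee^{tX}}t\le\frac{2\log\Lambda}{t}+\frac k{1-2t}.$$

The minimum over $t$ is $(\sqrt k+2\sqrt{\log\Lambda})^2$. ∎

### B.4 Proof of Corollary 1

**(a)** Let $\lambda\le1$, and allow constants to depend on the data and on $d$. We use the notation of B.2. Let $\psi$ be one coordinate of $y'$. Subadditivity of entropy gives $h(\psi|x)>-\infty$.

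Put $V=\langle a\psi\rangle$, so that $\partial_1V=\langle a\tilde\psi\tilde f_1\rangle$. Since $\partial_1\zeta_1=1-\langle\tilde f_1^2\rangle$, (3) gives

$$\|\partial_1V-\zeta_1V\|_2^2=\mathbb E\big[\|\partial_1V\|^2+(1-\langle\tilde f_1^2\rangle)\|V\|^2\big].$$

With this identity, the condition $Q(\psi e_1)\ge0$ reads

$$\|\partial_1V-\zeta_1V\|_2^2\le\lambda\mathbb E\psi^2+\mathbb E\Big[\langle\tilde\psi^2\rangle\|\partial_1g\|^2+2\langle\tilde\psi\tilde f_1\rangle V\cdot\partial_1g-\langle a\tilde\psi^2\rangle\cdot\partial_1^2g\Big].$$

Each term in brackets is $\partial_1g$ or $\partial_1^2g$ times a factor with bounded $L^2$ norm. By Lemma 2, whose proof also covers $d=1$, the right side is $\preccurlyeq\sqrt{\mathcal E}$.

By (3), $\mathbb EV=\mathbb E\,z_1(\zeta_1V-\partial_1V)$. One coordinate of $\mathbb EV$ is $\mathbb E\langle\tilde\psi^2\rangle$. Combining (2) with the Cauchy–Schwarz inequality gives

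$$c\,(1+s_1)^{-d}\le\mathbb E\langle\tilde\psi^2\rangle\preccurlyeq(1+s_1)^{1/2}\mathcal E^{1/4}=\lambda^{1/4}(1+s_1)^{3/4}.$$

Thus $\lambda^{-1/(4d+3)}\preccurlyeq1+s_1$, and Theorem 1 gives $1+s_1\preccurlyeq1+s_d$. The claim follows because $\Lambda=O(1/\lambda)$.

**(b)** Suppose a second-order stationary point has $s_d=0$. Sum (11) over the coordinates of $y'$. With $M$ as in (2),

$$M^2/r\le\mathbb E\|\operatorname{Cov}(y'|x,z)\|_F^2\le\lambda rv .$$

So the left side of (2) is at least $\frac r4\log\frac{N^2}{\lambda v}$. By concavity and Theorem 2, the right side is at most $\frac d2\log(13+48d^{-1}\log\Lambda)$. This contradicts (1).

The right side of (1) increases with $d$. At $d=\frac r{14}\log\frac1\lambda$ it is at most $(\frac17\log685+o(1))\,r\log\frac1\lambda$. Since $\log685<7$, the last assertion follows. ∎

## C Proofs for Markovian Hierarchical VAE

### C.1 Proof of Theorem 3

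We cut the latent space into slabs, separate them slightly, and slide them past each other.

Write $z=z_t/\sigma=f+\xi$, $\hat z=g_{t+1}(z_{t+1})/\sigma$ and $w=z-\hat z$. Let $Y=z_{t-1}-\mathbb E[z_{t-1}|x]$. Replacing $g_t$ by the conditional mean does not increase the loss, so we start by doing this, and put $g=\mathbb E[Y|x,z]$. In units of $\beta_t\sigma^2/\eta_t^2$, the two terms that will change are

$$\lambda_t^{-1}\,\mathbb E\|Y-g(x,z)\|^2+\mathbb E\|w\|^2 .$$

Put

$$\bar\kappa=\tfrac12(\kappa_{\max}+\kappa_{\min}),\qquad \delta=\tfrac12(\kappa_{\max}-\kappa_{\min}),\qquad b=\sqrt{6\log\Lambda_t}.$$

The theorem is trivial if $d_t=1$ or $\bar\kappa<b^2$, so assume otherwise. Let $e,e'$ be the normalized sum and difference of orthonormal eigenvectors for $\kappa_{\max}$ and $\kappa_{\min}$. Then

$$\mathbb E(e\cdot w)^2=\mathbb E(e'\cdot w)^2=\bar\kappa,\qquad \mathbb E(e\cdot w)(e'\cdot w)=\delta.$$

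**The new encoder.** Let $\ell=2\sqrt{\bar\kappa}$, and let $\omega$ be an independent seed, uniform on $[0,\ell)$. Let $P$ be the point of $\omega+\ell\mathbb Z$ nearest to $e\cdot f$. Then $U=P-e\cdot f$ is uniform on $[-\ell/2,\ell/2]$ and independent of all variables of the original model. Define

$$z'=z+Pv,\qquad v=\alpha e-\gamma e',\qquad \alpha=\frac{b}{\sqrt{\bar\kappa}},\qquad \gamma=\frac{(\delta-\sqrt{\bar\kappa})_+}{5\bar\kappa}.$$

We have $e\cdot z'=(1+\alpha)P-U+e\cdot\xi$, and the possible values of $(1+\alpha)P$ are $\ell+2b$ apart. So rounding recovers $P$, and hence $z$, from $(z',\omega)$ whenever $|e\cdot\xi|<b$. This fails with probability at most $e^{-b^2/2}$.

**The other networks.** Using a second seed, draw $z''$ from the conditional law of $z$ given $(x,z',\omega)$. Then $(x,\omega,z',z'')$ has the law of $(x,\omega,z',z)$. Comparing both with the rounded estimate gives

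$$\mathbb P(z''\ne z)\le2e^{-b^2/2}=2\Lambda_t^{-3}\le\Lambda_t^{-2}.$$

Feed $z''$ to $g$ and to the old encoder of layer $t+1$. Multiply $g_{t+1}$ by $I+ve^\top$. The new upper latents have the same joint law with $(x,z')$ as the old ones. So all other terms of $\mathcal L$ are unchanged on average.

**The change in loss.** Since $g(x,z'')$ and $g(x,z)$ have the same law, the reconstruction error grows by

$$2\,\mathbb E\,Y\cdot\big(g(x,z)-g(x,z'')\big)\le4\|Y\|_4^2\,\mathbb P(z''\ne z)^{1/2}\le\lambda_t .$$

The new residual has the law of

$$z'-(I+ve^\top)\hat z=w+(w_0+U)v,\qquad w_0=e\cdot w-e\cdot\xi .$$

By the Cauchy–Schwarz inequality and $\bar\kappa\ge1$,

$$\mathbb E(e\cdot w)w_0\le2\bar\kappa,\qquad \mathbb E(e'\cdot w)w_0\ge\delta-\sqrt{\bar\kappa},\qquad \mathbb E(w_0+U)^2\le5\bar\kappa .$$

The total change, averaged over the seeds, is therefore at most

$$1+4\alpha\bar\kappa-2\gamma(\delta-\sqrt{\bar\kappa})+5\bar\kappa(\alpha^2+\gamma^2)\le10b\sqrt{\bar\kappa}-\frac{(\delta-\sqrt{\bar\kappa})_+^2}{5\bar\kappa}.$$

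For fixed seeds the new networks are deterministic, so by hypothesis this average is at least $-\Delta$. Hence

$$\delta\le\sqrt{\bar\kappa}+\sqrt{50b}\,\bar\kappa^{3/4}+\sqrt{5\bar\kappa\Delta}.$$

Multiply by $2/\kappa_{\max}$ and use $1\le b^2\le\bar\kappa\le\kappa_{\max}$. The theorem follows from $2(1+\sqrt{50})\,6^{1/4}<26$ and $2\sqrt5<5$. ∎

### C.2 Proof of Theorem 4

Let $K=\eta_0^{-2D/(D+W)}$ and $n=\lceil\sqrt K\rceil$.

**Upper bound on the optimal loss.** Split a cube containing the data into at most $n^W$ cells of diameter $O(n^{-W/D})$. Label the cells by tuples $(k_1,\dots,k_T)$ with $k_t\in\{0,\dots,n-1\}^{d_t}$. Let the integer $j_t\in[0,n^W)$ encode $(k_{t+1},\dots,k_T)$ injectively, with $j_T=0$. The codeword for layer $t$ is

$$(\log n)(k_t+nj_te_1).$$

Distinct codewords are at least $\log n$ apart, and each determines $(k_t,\dots,k_T)$.

The encoder $\mu_1$ outputs the codeword of the cell containing $y$. The maps $\mu_{t+1}$ and $g_t$ first round $z_t$ to the nearest codeword. Then $\mu_{t+1}$ outputs the next codeword, $g_t$ outputs $(\log n)\,nj_{t-1}e_1$ for $t\ge2$, and $g_1$ outputs a point of the cell.

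A rounding error has probability $O(e^{-c\log^2n})$, and all outputs are polynomially bounded in $n$. So errors contribute $o(1)$ to the loss. Without errors, the residual in layer $t$ is $(\log n)k_t$ plus noise. Hence

$$\inf\mathcal L=O\big(\eta_0^{-2}n^{-2W/D}+n^2\log^2n\big)=O(K\log^2K).$$

**Lower bound on the eigenvalues.** Consider any model with loss $O(K\log^2K)$. Let $M_t=\mathbb E\operatorname{Cov}(z_t|z_{t+1})$ for $t<T$, and $M_T=\operatorname{Cov}(z_T)$. The eigenvalues of $M_0$ are at most $\eta_0^2K^{1+o(1)}$. Those of $M_1,\dots,M_T$ are at most $K^{1+o(1)}$.

Expanding $h(z_0,\dots,z_T)$ in both directions gives

$$h(y)+\sum_{t=1}^T\frac{d_t}2\log(2\pi e\sigma_t^2)\le\frac12\sum_{t=0}^T\log\det(2\pi eM_t).$$

So the product of all $D+W$ eigenvalues is bounded below by a positive constant. Since $\eta_0^{2D}K^{D+W}=1$, every eigenvalue of $M_1,\dots,M_T$ is at least $K^{1-o(1)}$. Finally,

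$$\operatorname{Cov}(\mu_t)=\operatorname{Cov}(z_t)-\sigma_t^2I\succeq M_t-\sigma_t^2I,$$

which proves the theorem. ∎
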